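# INFINITE POOLS IN ISOTONIC REGRESSION ON LATTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when an isotonic regression can be found by pooling locally. The design is the lattice of points of $\mathbb Z^d$ whose coordinate sum is divisible by $R$. The data are a strictly increasing linear trend plus independent, identically distributed errors from a class containing the centered normal and uniform laws. The regression converges as the design grows. For $d\le3$, every pool of the limit is finite, however large the errors are. This fails for every $d\ge4$ when $R$ is large, and on the ordinary grid ($R=1$) when $d$ is large. In those cases, for the trend $\sum x_i/R$ and a range of error sizes, the fitted value is with high probability exactly the trend plus the error clipped at $\pm1/2$, and the clipped points lie in infinite pools. This can happen when the proportion of violators is arbitrarily small.

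Key Words: Isotonic regression, pooling, level sets, phase transition, critical dimension.

AMS Classification numbers 62G08, 60K35

## 1. Introduction.

Let $g$ be a real function on a finite partially ordered set $W$, and let $g_W^*$ be the isotonic function closest to $g$ in least squares. Join each point to its immediate predecessors, and call a connected component of a level set of $g_W^*$ a *pool*. On a pool $P$ the regression equals $Av(P)$, the average of $g$ over $P$.

The algorithms of Ayer et al. (1955) for chains, Thompson (1962) for trees and Dykstra (1981) for general quasi-orders build pools one merger at a time. Dykstra relies on restricted problems, which give the correct value once they contain the relevant level set. He recommends his method for complicated orders and nearly isotonic data, where one expects the reversals to be repaired locally. We show that this expectation depends on the dimension.

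Give the lattice
$$X=\{x\in\mathbb Z^d:\ R\text{ divides }x_1+\dots+x_d\}$$
the coordinatewise order. The *rank* of $x$ is $\rho(x)=\sum x_i/R$. Each point has $\Delta=\binom{R+d-1}{d-1}$ immediate predecessors. The data are $g=f+\varepsilon$, where $f$ is linear with positive coefficients and
$$\varepsilon_x=\eta(\zeta_x),\qquad \eta\text{ odd and continuously differentiable},\qquad 0<\eta'\le B. \tag{1.1}$$
The $\zeta_x$ are independent standard normal variables. These assumptions hold throughout.

The regressions on growing cubes converge to a function $u$. If the pool of $x$ for $u$ is finite, a large enough restricted problem gives $u(x)$ exactly. If it is infinite, none does, and the number of points to be pooled with $x$ grows without bound (Theorem 2.1). We distinguish three cases.

i) *At most three variables.* Every pool is finite, for every $R$, $f$ and $\eta$ (Theorem 3.1).

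ii) *Very small errors.* For $f=\rho$ and any $d$, every pool is finite when the errors are small enough. For normal errors, $\sigma^2\le1/(50\log(2\Delta+1))$ suffices (Theorem 3.2).

iii) *Four or more variables.* Let $f=\rho$. Suppose that $R=1$ and $d$ is large, or that $d\ge4$ is fixed and $R$ is large. Under condition (4.1) on the errors,
$$u(x)=\rho(x)+\max\{-\tfrac12,\min(\varepsilon_x,\tfrac12)\}$$
with probability at least $1-\exp(-\Delta^{1/7})$, and infinite pools exist (Theorem 4.1). For normal errors the condition holds when $c_1/\log\Delta\le\sigma^2\le\Delta^{c_0}$, where $c_0,c_1>0$ are absolute constants.

Thus four is the least dimension in which these lattices can have infinite pools. We do not decide whether the ordinary grid has them already at $d=4$, or whether they persist for arbitrarily large errors.

Statistical work on many variables concerns risk bounds (Han, Wang, Chatterjee and Samworth (2019)) and limit laws for block estimators (Han and Zhang (2020)). There the increment of the trend between neighbors tends to zero, whereas here it is fixed. The closest earlier notion known to us is the load percolation of Hajek (1996), which concerns infinite sets of equally loaded nodes in a network.

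Pools spread along a hyperplane of dimension $d-1$, so our dichotomy parallels the one predicted by Imry and Ma (1975) for the random field Ising model. Case i) follows the strategy of Aizenman and Wehr (1990). Long range order in that model was proved by Imbrie (1985) and Bricmont and Kupiainen (1988). Ding and Zhuang (2024) gave a short proof by reversing the field inside a contour. That local symmetry is not available here.

Instead we use the fact that the *residual* is a Lipschitz function of the errors. Its sums are therefore concentrated like sums of independent variables, while a long boundary between pools would force them to be large. The comparison of such sums with surface area, scale by scale, goes back to Chalker (1983) and Fisher, Fröhlich and Spencer (1984). Our contours resemble those of Galvin and Kahn (2004).

## 2. Justification of the Limit.

Put $D=d-1$ and write a point as $(v,j)$, where $v=(x_1,\dots,x_D)$ is its *column* and $j=\rho(x)$. The *edges*, directed from a point to its immediate successors, are
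$$(v,j)\to(v+e,j+1),\qquad e\in\mathcal S=\{e\in\mathbb Z_{\ge0}^D:\textstyle\sum e_i\le R\}.$$
We write $|\cdot|$ for the maximum norm of a vector, and $W_N=\{x\in X:|x|\le N\}$. A sequence of cubes in $X$ is *regular* if its terms lie between $W_N$ and $W_{\lambda N}$, with $\lambda$ fixed and $N\to\infty$.

A *solution* for $g$ is a pair $(u,\varphi)$ in which $u$ is isotonic, the flow $\varphi\ge0$ vanishes on edges along which $u$ increases, and
$$w:=g-u=\operatorname{div}\varphi .$$
Divergence means outflow minus inflow. On a cube these are the Kuhn–Tucker conditions, and they characterize the regression. Summing the last equation gives
$$\varphi(x,y)\le\sum\{|w(z)|:\ z\ge y,\ u(z)=u(y)\} \tag{2.1}$$
whenever this set of points is finite, because no flow leaves it.

A *stationary field* is obtained by applying one measurable function to all translates of $\zeta$. If it is square integrable, its deterministic weighted averages converge in $L^2$ to its mean as the largest weight tends to zero. This law of large numbers follows by approximation with functions of finitely many $\zeta_x$. Constants implied by $O(\cdot)$ may depend on the model and, in almost sure statements, on the sample.

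**Lemma 2.1.** Let $(u,\varphi)$ and $(u',\varphi')$ be solutions for $g$ and $g'$ on sets containing $W_N$, where $N\ge2R$. Suppose both flows are at most $\Phi$ on $W_N$. For even $p$ and $\chi(x)=(1-2|x|/N)_+$,
$$\|\chi(u-u')\|_p\le\|\chi(g-g')\|_p+O(\Phi N^{d/p-1}).$$

*Proof.* The difference $h=u-u'$ satisfies $h=g-g'+\operatorname{div}(\varphi'-\varphi)$. On an edge $x\to y$, positivity of $\varphi'$ implies $h(x)\le h(y)$, and positivity of $\varphi$ implies the reverse. Multiply the equation by $\chi^ph^{p-1}$ and sum by parts. If $\chi$ is replaced on each edge by its smaller end value, the edge terms are nonpositive. The replacement costs $O(\Phi/N)\sum|\chi h|^{p-1}$. Now apply Hölder's inequality. ∎

**Lemma 2.2.** Almost surely there is a solution $(u,\varphi)$ on $X$ such that $g_W^*\to u$ pointwise along every regular sequence. It has these properties.

a) $|u-f|(x)=O(\log(2+|x|))$ and $\varphi(x,y)=O(\log^{d+1}(2+|x|))$.

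b) Changing finitely many errors changes $u$ by no more, in $\ell^2$, than it changes $\varepsilon$.

c) The field $u-f$ is stationary, and $E(u-f)^p\le E\varepsilon^p$ for even $p$.

*Proof.* Almost surely $|\varepsilon_x|=O(\log(2+|x|))$. Since $f$ is isotonic, $\max_W|g_W^*-f|\le\max_W|\varepsilon|$ (Robertson and Wright (1974)). By (2.1), the flows on cubes inside $W_{\lambda N}$ are $O(\log^{d+1}N)$.

Lemma 2.1 with $p=4d$ shows that the regressions on two cubes between $W_N$ and $W_{\lambda N}$ differ by $O(N^{-1/2})$ on $W_{N/4}$. Summing over dyadic $N$ proves convergence. It also gives the first bound in a), for $u$ and uniformly for all $g^*_{W_N}$. Then (2.1) bounds their flows uniformly, and we take $\varphi$ to be a subsequential limit.

Projection on a convex cone is a contraction, which gives b). Translates of regular sequences are regular, which gives stationarity. Finally, apply Lemma 2.1 to $(u,\varphi)$ and the solution $(f,0)$ for $f$, divide by $\|\chi\|_p$, and use the law of large numbers, with truncation on the left. ∎

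From now on $(u,\varphi)$ is this solution, and $P_x$ is the pool of $x$ for $u$. We shall not need $\varphi$ to be measurable.

**Lemma 2.3.** Almost surely, $\partial u(y)/\partial\varepsilon_x$ equals $1/|P_y|$ if $P_y$ is finite and contains $x$, and equals zero otherwise.

*Proof.* Fix all errors except $\varepsilon_x$, which has a density. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Where $P_y$ is a given finite set $P$, we have $u(y)=Av(P)$, since no flow enters or leaves $P$. On an infinite pool all the derivatives agree. Their squares are summable by Lemma 2.2 b), so they vanish. ∎

**Theorem 2.1.** Almost surely the following holds along every regular sequence. If $P_x$ is finite, then $g_W^*(x)=u(x)$ eventually. If $P_x$ is infinite, equality never holds, and the size of the pool of $x$ for $g_W^*$ tends to infinity.

*Proof.* If $P_x$ is finite, the strict inequalities on its boundary edges eventually hold for $g_W^*$. Both functions then satisfy the Kuhn–Tucker conditions for the constraints inside $P_x$, so they agree there.

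If $P_x$ is infinite, then almost surely $u(x)\ne Av(P)$ for every finite $P$ containing $x$, because the two sides have different derivatives in $\varepsilon_x$. This excludes equality. It also excludes a subsequence of pools of bounded size, since one such pool would recur infinitely often. ∎

## 3. Finite Pools.

Since flow joins only points with equal values of $u$, every function $\psi$ satisfies
$$w\,\psi(u)=\operatorname{div}(\varphi\,\psi(u)). \tag{3.1}$$
This identity lets us isolate a band of fitted values.

**Theorem 3.1.** If $d\le3$, then almost surely every pool is finite.

*Proof.* For $d=1$ this follows from Lemma 2.2 a). Let $D\in\{1,2\}$, and suppose that for some $\beta$
$$\theta:=E[\eta'(\zeta_0);\ P_0\text{ infinite},\ |u(0)|\le\beta]>0 .$$
Let $z_v$ be the lowest point of column $v$ at which $f\ge0$. The values $f(z_v)$ are bounded. Choose a smooth, compactly supported $\psi$, with values in $[0,1]$, that equals one within distance $\beta$ of all of them.

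Let $Q\subset\mathbb Z^D$ be a cube of side $L$, and put $n=L^D$. Let $F$ be the sum of $w\psi(u)$ over the columns in $Q$. We show that $F$ is a boundary term but responds too strongly to a small shift of the errors.

Let $\kappa(z)$ be the least positive integer such that
$$|\varepsilon_x|+|u-f|(x)\le\kappa(z)+|x-z|^{1/2}\quad\text{for all }x.$$
This stationary field has all moments, by Lemma 2.2 c). An edge that meets column $v$ and has $\varphi\psi(u)>0$ lies within $O(\kappa(z_v))$ of $z_v$. So do the points in (2.1). Hence (3.1) gives, with a nonrandom constant $c$,
$$|F|\le c\sum\{\kappa(z_v)^{d+2}:\ v\in Q\text{ within }R\text{ of the complement of }Q\}. \tag{3.2}$$

Now let $z=z_v$ with $v\in Q$. By Lemma 2.3, $\partial F/\partial\varepsilon_z=\psi(u(z))$ if $P_z$ is infinite. If $P_z$ is finite, the derivative is
$$\psi(u(z))-\frac1{|P_z|}\sum_x\big[\psi(u(z))-w(x)\psi'(u(z))\big],$$
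where $x$ runs over the points of $P_z$ whose columns are in $Q$. This vanishes if all points of $P_z$ are included.

Let $Y(z)$ be $B\|\psi'\|_\infty$ times the average of $|w|$ over $P_z$ when $P_z$ is finite, and zero otherwise. Jensen's inequality and stationarity give $EY^2\le B^2\|\psi'\|_\infty^2Ew^2$. For large fixed $k$, the stationary field
$$J(z)=\eta'(\zeta_z)1\{P_z\text{ infinite},\ |u-f|(z)\le\beta\}-Y(z)1\{|P_z|>k\}$$
therefore has mean at least $\theta/2$. The formulas above show that
$$\partial F/\partial\zeta_z\ge J(z)-Y(z)1\{v\text{ is within }kR\text{ of the complement of }Q\}. \tag{3.3}$$

Let $E_s$ denote expectation after adding $s$ to each $\zeta_{z_v}$, $v\in Q$. For $0\le s\le M/\sqrt n$, the likelihood ratio has second moment at most $e^{M^2}$. An average that converges in $L^2$ to a constant thus has the same limiting expectation under $E_s$, uniformly in $s$. Integrating (3.3) gives
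$$E_{M/\sqrt n}F-E_0F\ge M\sqrt n\,(\theta/2-o(1)).$$
By (3.2), the left side is bounded for fixed $M$ when $D=1$. When $D=2$ it is at most $(c'+o(1))\sqrt n$, with $c'$ independent of $M$. A large $M$ gives a contradiction. ∎

**Theorem 3.2.** Let $f=\rho$. If $q=E[(2\Delta+1)^{4|\varepsilon|};\ |\varepsilon|>1/2]<1$, then almost surely every pool is finite.

*Proof.* Every edge with positive flow lies on a path of such edges from some $x$ with $w(x)>0$ to some $y$ with $w(y)<0$. Since $g(x)>g(y)$, its length is less than $\varepsilon_x-\varepsilon_y$. The path therefore lies in the graph ball of radius $2|\varepsilon_z|$ about an endpoint $z$ with $|\varepsilon_z|>1/2$.

A ball of radius $s$ has at most $(2\Delta+1)^s$ points. The expected number of chains of $n$ such balls with distinct centers, each meeting the next and the first containing a given point, is at most $q^n$. So the components of the support of $\varphi$, counting isolated points, are finite. Distinct finite sets have distinct averages almost surely, and hence these components are the pools. ∎

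## 4. Infinite Pools.

Let $f=\rho$, and assume that the bound $B$ in (1.1) satisfies
$$2\le B\le\Delta^{c_0},\qquad \Pr(\varepsilon\ge\tfrac12+1/B)\ge1/B, \tag{4.1}$$
where $c_0$ is a small absolute constant. We treat two cases together.

*Case I:* $R=1$ and $d$ is sufficiently large.

*Case II:* $d\ge4$ is fixed and $R$ is sufficiently large.

The letter $C$ denotes quantities $cB^{c'}$, which may change from line to line. Here $c'$ is absolute, while $c$ is absolute in Case I and may depend on $d$ in Case II. We choose $c_0$ so that all of them are at most $\Delta^{1/100}$ for large $\Delta$.

Put $\mu=E(\varepsilon-\frac12)_+$, so that $B^{-2}\le\mu\le B$, and define
$$u_0(x)=\rho(x)+\max\{-\tfrac12,\min(\varepsilon_x,\tfrac12)\},\qquad
\varphi_0(x,y)=\frac{(\varepsilon_x-\frac12)_+(-\varepsilon_y-\frac12)_+}{\mu\Delta}.$$
This is a solution for the data $u_0+\operatorname{div}\varphi_0$. By independence, those data differ from $g$ by a stationary field of mean square at most $C/\Delta$. As in Lemma 2.2 c),
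$$E(u-u_0)^2\le C/\Delta. \tag{4.2}$$
Our task is to turn this approximation into an equality at most points.

### The residual near the level 1/2.

Let $G$ be the undirected $\Delta$-regular graph on ranks 0 and 1. Distances between points of $G$ are graph distances, and $K$ averages a function over neighbors in $G$. Henceforth $\varphi_0$ is restricted to $G$.

On rank 0 put $\alpha=(g-\frac12)_+$ and $w_0=\alpha$. On rank 1 put $\alpha=(\frac12-g)_+$ and $w_0=-\alpha$. Then
$$r:=w_0-\operatorname{div}\varphi_0=w_0\,(1-K\alpha/\mu).$$

Fix a smooth $\psi$ with values in $[0,1]$ that is symmetric about $\frac12$, equals one on $[\frac14,\frac34]$ and vanishes outside $(0,1)$. For $x=(v,j)$, let $\hat x=(v,0)$ if $j\le0$ and $\hat x=(v,1)$ otherwise. On $G$ define
$$\hat w(z)=\sum_{\hat x=z}w(x)\psi(u(x)),\qquad V=\hat w-\operatorname{div}\varphi_0 .$$
The reflection $(v,j)\mapsto(-v,1-j)$, together with $\varepsilon\mapsto-\varepsilon$, preserves the law of the errors and takes $u$ to $1-u$. So $V$ has opposite means on the two ranks.

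For a point of $G$ in column $v$, put
$$Z=1+\sum_j\Big[\big(|u(v,j)-j|-|j|/2\big)_+^2+\big(|\varepsilon_{(v,j)}|-|j|/2\big)_+^2\Big].$$
Then $EZ\le C$ by Lemma 2.2 c). If $0<u(v,j)<1$, then $|u(v,j)-j|\ge|j|-1$. Consequently
$$\sum_{j:\,0<u(v,j)<1}\big(1+j^2+w(v,j)^2\big)\le CZ,\qquad |\hat w|+\alpha^2\le CZ,\qquad |r|\le C(Z+KZ). \tag{4.3}$$

We use two inequalities for functions $F$ of independent standard normal variables (see Pisier (1986)). If $F$ is $\Lambda$-Lipschitz, then $\Pr(F-EF\ge s)\le e^{-s^2/2\Lambda^2}$. If $F$ is locally Lipschitz and $q\ge2$, then $\|F-EF\|_{L^q}\le c\sqrt q\,\big\|\|\nabla F\|_2\big\|_{L^q}$. Both extend to our infinite family by conditioning on all but finitely many variables, since the tail field is trivial.

**Lemma 4.1.** For finitely supported $a$ on $G$,
$$\Pr\big(|\langle V-EV,a\rangle|\ge s\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{s^2}{\|a\|_2^2},\frac s{\|a\|_\infty}\Big\}\Big).$$

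*Proof.* The differential of $w\psi(u)$ is $\psi(u)\,d\varepsilon+(w\psi'(u)-\psi(u))\,du$. By Lemma 2.2 b) and (4.3), the gradient of $\langle\hat w,a\rangle$ has norm at most $C\|a\sqrt Z\|_2$. The derivative of $\langle\operatorname{div}\varphi_0,a\rangle$ in $\alpha_x$ is $\pm(aK\alpha-K(a\alpha))(x)/\mu$. Thus
$$\|\nabla\langle V,a\rangle\|_2\le C\big(\|a\sqrt Z\|_2+\|aK\alpha\|_2\big).$$
The right side has mean at most $C\|a\|_2$. It is $C\|a\|_\infty$-Lipschitz, again by Lemma 2.2 b). The two inequalities give $\|\langle V-EV,a\rangle\|_{L^q}\le C(\sqrt q\|a\|_2+q\|a\|_\infty)$. Apply Markov's inequality and optimize in $q$. ∎

### Exceptional points.

Call a point of $G$ *open* if $\alpha\ge1/B$. Call a point of $X$ *wild* if $|u-\rho|>\frac34$.

A three-step walk in $G$ from $(v,1)$ to $(v',0)$ has $\Delta^2$ *detours*, one for each $e,e'\in\mathcal S$. The detour goes from $(v,1)$ to $(v-e',0)$, follows the given walk translated by $e-e'$, and then passes through $(v'+e,1)$ to $(v',0)$. It is *open* if its six interior points are open.

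A point $x\in G$ is *bad* if any of the following occurs.

1) $\alpha_x>\Delta^{1/8}$, or $|K\alpha(x)-\mu|>\Delta^{-1/4}$, or fewer than $\Delta/(2B)$ neighbors of $x$ are open.

2) $x$ has rank 1, and some three-step walk from $x$ has fewer than $\Delta^2/(2B^6)$ open detours.

3) The column of $x$ contains a wild point of rank $-1,0,1$ or $2$.

**Lemma 4.2.** Any $m$ points of $G$ at mutual distances greater than 20 are all bad with probability at most $\exp(-m\Delta^{1/5})$.

*Proof.* Normal and binomial tail bounds show that 1) has probability at most $\exp(-\Delta^{1/4}/C)$.

For a given walk, the proportion of open detours has mean at least $B^{-6}$. The status of a point $z$ changes it by at most $c_z$, where $c_z\le6/\Delta$ and $\sum c_z\le6$. By McDiarmid (1989), a downward deviation $s$ has probability at most $\exp(-2s^2/\sum c_z^2)$. So 2) has probability at most $\Delta^3e^{-\Delta/C}$. Events of types 1) and 2) at different points of our set are independent.

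If $u(z)>\rho(z)+\frac34$, then every immediate successor $y$ of $z$ satisfies
$$|u-u_0|(y)\ge\gamma_y:=\big(\rho(y)-\tfrac14-u_0(y)\big)_+ .$$
Here $E\gamma_y\ge1/(4B)$. Fix $k$ points with disjoint sets of successors, and sum $|u-u_0|-\gamma$ over those successors. By (4.2), the sum has mean at most $-k\Delta/(8B)$, and it is $C\sqrt{k\Delta}$-Lipschitz. It is therefore nonnegative with probability at most $e^{-k\Delta/C}$. The other kind of wild point is symmetric.

Combining 1) with 2), and splitting 3) by rank and sign, gives nine types. At least $m/9$ of the points share a type, and a union bound finishes the proof. ∎

**Lemma 4.3.** Let $L\ge1$ and $H\ge8D^2\log(22L)$. Let $Y_v\ge0$, $v\in\mathbb Z^D$, satisfy $\Pr(\sum_FY_v\ge s)\le e^{-Hs}$ whenever $s\ge|F|$ and the points of $F$ are more than $L$ apart. Outside an event of probability $2e^{-H/2}$, every walk from the origin with $n\ge1$ steps of length at most $L$ satisfies
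$$\sum\{Y_v:\ Y_v\ge1,\ v\text{ within }L\text{ of the walk}\}\le ne^{-H/(8D)}.$$

*Proof.* Select points from the sum in decreasing order of $Y$, skipping those within $L$ of an earlier selection. Let $F$ be the resulting set and $s=\lfloor\sum_FY\rfloor\ge|F|$. The whole sum is at most $2s(3L)^D$. This suffices if $s\le n\delta$, where $\delta=e^{-H/(4D)}$.

Otherwise, list $F$ in order along the walk. The successive differences, starting from the origin, have total length at most $3sL/\delta$. Pad the list of differences with zeros to length $s$. In each coordinate there are at most $(22L/\delta)^s$ possibilities. The probability of this alternative is thus at most $\sum_{s\ge1}(22L/\delta)^{Ds}e^{-Hs}\le2e^{-H/2}$. ∎

Put $M=(K^{32}+K^{33})/2$. For $i\ge0$, let $S_i$ average over translations of the column by $\{0,\dots,2^{i+1}R-1\}^D$. Define
$$V_0=MV,\qquad V_{i+1}=S_i^{\mathsf T}V_i,\qquad \theta_i=\Delta^{-1/10}d^{-2}2^{-5i/4}.$$
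Each $V_i$ has mean zero, since $M$ gives equal weight to the two ranks. Also put $\ell=1000$ and $L_i=3\ell\,2^iR$.

**Lemma 4.4.** Fix $o\in G$. With probability at least $1-\exp(-\Delta^{1/6})$, we have $V_i\to0$ pointwise, and every walk in $G$ from $o$ with $n\ge1$ steps has the following properties.

a) If $\sum^{(i)}$ runs over the points whose columns are within $L_i$ of a column of the walk, then
$$\sum\nolimits^{(0)}Z\,1\{Z\ge\Delta^4\}+\sum_id\,2^i\sum\nolimits^{(i)}|V_i|\,1\{|V_i|\ge\theta_i\}\le ne^{-\sqrt\Delta}.$$

b) In Case II, at most $n\exp(-\Delta^{1/6})$ bad points lie within $\ell$ of the walk. In Case I, every set of such bad points with mutual distances greater than 20 has fewer than $n\Delta^{-1/10}$ members.

*Proof.* Let $k_i$ be the largest coefficient in the average of $V$ that defines $V_i$. Then $k_i\le k_0\le1/\Delta$, and $k_i\le(2^iR)^{-D}$ for $i\ge1$. In Case I,
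$$\max_{x,y}K^{2l}(x,y)\le l!\,d^{-l}, \tag{4.4}$$
because the endpoints and the upward steps determine the downward steps up to order. Taking a geometric mean of the two bounds in Case I, we obtain in both cases
$$k_i\le C\,8^{-i}/(d^7\Delta).$$
This is where $D\ge3$ is needed. Lemma 4.1 gives $EV_i^2\le Ck_i$, so $V_i\to0$ almost surely.

Averages centered more than $L_i$ apart have disjoint supports. A signed sum of $m$ of them has coefficients satisfying $\|a\|_2^2\le mk_i$ and $\|a\|_\infty\le k_i$. By Lemma 4.1 and a union bound over signs, Lemma 4.3 applies on each rank with
$$Y=|V_i|/\theta_i,\qquad L=L_i,\qquad H=d^3\Delta^{1/2}2^{i/2}.$$
It also applies to $Y=Z/\Delta^4$ with $L=L_0$ and $H=\Delta^4/C$, since $(\sum_FZ)^{1/2}$ is $C$-Lipschitz with mean at most $C\sqrt{|F|}$. Summing the conclusions gives a).

In Case II, b) follows from Lemmas 4.2 and 4.3, applied to the indicator of bad points. In Case I, put $s=\lceil n\Delta^{-1/10}\rceil$. There are $\Delta^n$ walks, and at most $\Delta^{(\ell+2)s}$ choices of $s$ points near each. By Lemma 4.2, failure for a given $n$ has probability at most $\exp(-s\Delta^{1/5}/2)$. Now sum over $n$. ∎

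### Contours.

Let $U$ be the set of rank 0 points with $u>\frac12$. Define $A\subset G$ as follows. Its rank 1 points are the neighbors of $U$. Its rank 0 points are those whose neighbors all lie in $A$. Thus $U\subset A$.

Every edge $x\to y$ of the edge boundary $\partial A$ has $x\notin A$, $y\in A$ and $u(x)\le\frac12<u(y)$. It therefore carries no flow $\varphi$. Moreover,
$$\text{if }\alpha_x>0,\text{ then }x\in A\text{ if and only if }u(x)>\tfrac12. \tag{4.5}$$
Indeed, a rank 0 point with $g>\frac12\ge u$ sends flow to a neighbor with the same value of $u$, and a rank 1 point with $g<\frac12<u$ receives flow from one.

Mark the bad points and the endpoints of the edges of $\partial A$. Link marked points at distance at most $\ell$, and call the resulting components *contours*.

For a finite contour $\Gamma$, there is a finitely supported function $\tau=\tau_\Gamma$ whose increments equal those of $1_A$ on edges within $\Gamma$ and vanish on all other edges. To see this, note that the cycles of $G$ are generated by cycles of diameter at most four. The edges with $\sum e_i\le1$ form $\mathbb Z^D$ once the edges with $e=0$ are contracted. Any other edge closes such a cycle with a monotone path in that copy of $\mathbb Z^D$. Each generating cycle meets at most one contour, so the prescribed increments sum to zero around it. Since $D\ge2$, we can take $\tau=0$ at infinity. Observe that $\tau-1_A$ is constant on every ball of radius $\ell/2$ centered in $\Gamma$.

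Let $t(x)$ be the average of $\tau$ over the open neighbors of $x$, or $\tau(x)$ if there are none. With sums over the edges of $G$, put
$$T=\frac1\Delta\sum|t(y)-t(x)|,\qquad \mathcal E=\sum\varphi_0(x,y)\,|\tau(y)-\tau(x)| .$$

Let $b$ be the number of bad points in $\Gamma$. Choose a *net*, that is, a maximal subset of $\Gamma$ with mutual distances greater than $\ell$, and let $m$ be its size. The net is connected by steps of length at most $3\ell$, so $\Gamma$ has diameter at most $3\ell m$. Call $\Gamma$ *near* $o$ if its distance from $o$ is at most $3\ell m$. In that case some walk from $o$ with $n=9\ell m$ steps visits the whole net.

**Lemma 4.5.** On the event of Lemma 4.4, every finite contour near $o$ satisfies
$$T\le\Delta^{20}b+m\exp(-\Delta^{1/3}).$$

*Proof.* Call a point *clean* if no bad point is within distance 10. Let $\Xi$ be the sum of $Z$ over the points within distance 11 of a bad point of $\Gamma$. Lemma 4.4 gives $\Xi\le\Delta^{16}b+ne^{-\sqrt\Delta}$.

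Since $\tau$ does not decrease along any directed edge, $\langle\operatorname{div}\varphi_0,\tau\rangle=-\mathcal E$. Hence
$$\mathcal E=-\langle\hat w,\tau\rangle+\langle\hat w-w_0,\tau-Mt\rangle+\langle r,\tau-Mt\rangle+\langle V_0,t\rangle. \tag{4.6}$$
The value $Mt(x)$ is an average of values of $\tau$ within distance 34 of $x$. So $\tau-Mt$ is supported within distance 34 of $\Gamma$, lies in $[0,1]$ on $A$, and lies in $[-1,0]$ off $A$. We bound the four terms of (4.6), and then compare $T$ with $\mathcal E$.

*First term.* By (3.1), this is the sum of $\varphi\psi(u)\,(\tau(\hat y)-\tau(\hat x))$ over the edges $x\to y$ of $X$. The edges of $G$ contribute nothing.

Let $I$ be the set of points $y$ with $\rho(y)\ge2$, $0<u(y)<1$ and $\hat y\in\Gamma$. The first two conditions make $\hat y$ bad, by monotonicity in the column. So every contributing edge above rank 1 ends in $I$, and its increment of $\tau$ is $\pm1$. For the same reason, flow joins $I$ only to itself and to rank 1. Testing (3.1) against $(\rho-1)1_I$ gives
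$$\sum_{y\in I}\sum_{x\to y}\varphi\psi(u)=-\sum_I(\rho-1)\,w\,\psi(u)\le C\Xi$$
by (4.3). The edges below rank 0 are symmetric. Thus $|\langle\hat w,\tau\rangle|\le C\Xi$.

*Second term.* We claim that clean points have $\hat w\le w_0$ on $A$ and $\hat w\ge w_0$ off $A$.

Let $x$ be clean and of rank 0. Its predecessors have $u\le-\frac14$. So $\hat w(x)=w(x)\psi(u(x))$, and this equals $\psi(u(x))$ times the outflow at $x$.

- If $x\in U$, this is at most $(g(x)-\frac12)_+=\alpha_x$.
- If $x\in A\setminus U$, the outflow is zero.
- If $x\notin A$ and $\alpha_x=0$, the claim holds because $\hat w(x)\ge0$.
- If $x\notin A$ and $\alpha_x>0$, then $x$ sends flow to a successor that is not wild. Hence $\frac14\le u(x)\le\frac12$ and $\hat w(x)=g(x)-u(x)\ge\alpha_x$.

At a clean point $y$ of rank 1, similarly, $\hat w(y)=w(y)\psi(u(y))$ equals $-\psi(u(y))$ times the inflow. If $u(y)\le\frac12$, then $y\notin A$ and $\hat w(y)\ge-\alpha_y$. If $u(y)>\frac12$ and $y\notin A$, the inflow is zero. If $y\in A$, then either $\alpha_y=0$ or $\frac12<u(y)\le\frac34$, and in both cases $\hat w(y)\le-\alpha_y$.

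Clean points therefore contribute nonpositive amounts, and the second term is at most $C\Xi$.

*Third term.* At a clean point, $|r|\le C\Delta^{-1/4}\alpha\le C\Delta^{-1/8}$, and
$$\alpha_x|\tau(x)-t(x)|\le C\sum_{y\sim x}\varphi_0\,|\tau(y)-\tau(x)|.$$
Also $\|t-Mt\|_1\le33\|t-Kt\|_1\le66T$. So the third term is at most $C\Delta^{-1/8}(\mathcal E+T)+C\Xi$.

*Fourth term.* We first show that
$$\|t-S_it\|_1\le Cd^22^iT. \tag{4.7}$$
In Case I, a unit translation is a two-step path and changes $t$ by at most $2dT$ in $\ell^1$. In Case II, two points that differ by a column translation $z\ge0$ with $\sum z_i\le R/2$ have at least $\Delta/C$ common neighbors. Such a translation changes $t$ by at most $CT$. Composing translations gives (4.7).

The function $t-S_it$ is bounded by $4d2^i$ and is supported in the range of $\sum^{(i)}$. Since $V_i\to0$, Lemma 4.4 a) gives
$$\langle V_0,t\rangle=\sum_i\langle V_i,t-S_it\rangle\le C\Delta^{-1/10}T+4ne^{-\sqrt\Delta}.$$

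*Comparison.* Let $x\to y$ be an edge with clean endpoints. Then $|t(x)-t(y)|$ is at most the average of $|\tau(y')-\tau(x')|$ over the open neighbors $y'$ of $x$ and $x'$ of $y$. Bound each difference by the average variation of $\tau$ along the open detours of the walk $y',x,y,x'$. Each detour receives weight at most $C/\Delta^4$.

Among all detours of all three-step walks, a given edge occurs exactly $\Delta^4$ times in each of the seven positions. An edge with open endpoints has $\varphi_0\ge1/(C\Delta)$. Since $t$ changes by at most one along any edge, we obtain
$$T\le C\mathcal E+\Xi .$$
Insert this and the four bounds in (4.6). The terms involving $\mathcal E$ on the right are absorbed, leaving $T\le C\Xi+Cne^{-\sqrt\Delta}$. The lemma follows. ∎

**Lemma 4.6.** Every finite contour has $T\ge(m-b)/\Delta$. In Case I, also $T\ge d^{49}m'$, where $m'$ counts the net points with no bad point within $\ell/3$.

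*Proof.* The balls of radius $\ell/3$ about the net points are disjoint, so we may treat them separately. Subtract a constant so that $\tau=1_A$ in the ball. There $t=1$ on $U$, and $t=0$ at the rank 1 points outside $A$.

A net point that is not bad lies on an edge $x\to y$ of $\partial A$. Then $y$ has a neighbor $x'\in U$, and $x$ has a neighbor $y'\notin A$. The path $x',y,x,y'$ contributes at least $1/\Delta$ to $T$. This proves the first assertion.

Now consider Case I, and suppose that the ball contains no bad point. We first show that both values of $t$ occur often.

Take $k$ points of $U$ within distance $s\le200$ of $x'$. Each has at least $d/(2B)-s$ open neighbors obtained by increasing a coordinate in which it agrees with $x'$. Each neighbor arises in this way at most $s+1$ times. Every such neighbor has $w\le-1/B$, so it receives flow at least $1/B$, all from $U$. A clean point of $U$ sends out at most $\alpha\le d^{1/8}$. Hence at least
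$$kd^{7/8}/C\ge k\sqrt d$$
points of $U$ lie within distance $s+2$ of $x'$. After 100 repetitions we have $d^{50}$ points with $t=1$.

The same argument runs downward from $y'$. Its open neighbors have $u\le\frac12$, so each sends flow at least $1/B$ to rank 1 points with $u\le\frac12$. Each of these receives at most $d^{1/8}$, and lies outside $A$. We obtain $d^{50}$ points with $t=0$. All the points found lie in the ball $\mathcal B$ of radius 205 about the net point.

Let $T'$ be the contribution to $T$ from the ball of radius $\ell/3$, and put $h=K^{102}t$. Telescoping gives
$$\sum_{\mathcal B}|t-h|\le204\,T'.$$
The operator $K^{102}$ averages over the same distribution of translations on both ranks. By (4.4), $h$ changes by at most $51!\,d^{-50}T'$ along an edge of $\mathcal B$. If $T'<d^{49}$, then $h$ varies by less than $\frac12$ on $\mathcal B$. The displayed sum is then at least $d^{50}/4$, a contradiction. ∎

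**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let $f=\rho$, and let the errors satisfy (1.1) and (4.1). Suppose that $R=1$ and $d$ exceeds an absolute constant, or that $d\ge4$ and $R$ exceeds a constant depending only on $d$. Then for every $x\in X$,
$$\Pr\big(u(x)\ne u_0(x)\big)\le\exp(-\Delta^{1/7}).$$
Almost surely on the event $u(x)=u_0(x)$, the pool $P_x$ is infinite if and only if $|\varepsilon_x|>\frac12$. In particular, infinite pools exist almost surely.

*Proof.* Put $\delta=\exp(-\Delta^{1/6})$. On the event of Lemma 4.4, no finite contour is near $o$.

- In Case II, $b\le9\ell m\delta$, and Lemma 4.5 contradicts the first bound of Lemma 4.6.
- In Case I, Lemma 4.4 b) gives $b\le d^{22}m$ and $m'\ge m/2$. Lemma 4.5 then gives $T\le2d^{42}m$, while Lemma 4.6 gives $T\ge d^{49}m/2$.

We next exclude infinite contours. Let $G_N$ be the part of $G$ with $|v|\le N$. Its *shell* is the set of points within distance 100 of an edge leaving $G_N$. Replace $A$ by $A\cap G_N$, declare the shell bad, and disregard bad points outside $G_N$ and its shell. The contour $\Gamma_N$ containing the shell is finite and near $o$. It contains every point of $G_N$ that originally belonged to an infinite contour.

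Apply the proofs of Lemmas 4.5 and 4.6 to $\Gamma_N$. New terms arise only in the identity for $\langle\operatorname{div}\varphi_0,\tau\rangle$ and in the first term of (4.6). They come from edges meeting the columns of the shell, and by Lemma 2.2 a) their total is $N^{D-1}(\log N)^{O(1)}$. The shell also adds $O(N^{D-1})$ to the bounds on $b$ and $m-m'$. The preceding comparison now yields $|\Gamma_N|=o(N^D)$.

This holds on an event of positive probability. By the law of large numbers, a given point has probability zero of lying in an infinite contour. So almost surely all contours are finite.

Through $o$ runs a two-sided geodesic that alternates between the steps $e=(R,0,\dots,0)$ and $e=0$. If $\tau_\Gamma(o)\ne0$, both halves of this path meet $\Gamma$, and $\Gamma$ is near $o$. Thus with probability at least $1-\delta$, all $\tau_\Gamma$ vanish at $o$. Summing increments along a path gives
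$$1_A(o)-1_A(o')=\sum_\Gamma\big(\tau_\Gamma(o)-\tau_\Gamma(o')\big).$$
Hence $\Pr(1_A(o)\ne1_A(o'))\le2\delta$ for all $o,o'\in G$.

Let $p_j$ be the probability that a point of rank $j$ lies in $A$. Distant values of $1_A$ are asymptotically independent, so $p_0(1-p_j)\le2\delta$ for $j=0,1$. If $p_0>4\delta$, it follows that $p_0>\frac12$ and then that $p_0,p_1\ge1-4\delta$. By (4.5), the event $\{\alpha>0,\ u\le\frac12\}$ then has probability at most $4\delta$ on both ranks. By reflection, so does $\{\alpha>0,\ u\ge\frac12\}$. This contradicts $\Pr(\alpha>0)\ge1/B$.

Therefore $p_0\le4\delta$. Since $U\subset A$, stationarity and symmetry give
$$\Pr\big(|u(x)-\rho(x)|>\tfrac12\big)\le8\delta\qquad\text{for every }x\in X.$$
Suppose that $|u-\rho|\le\frac12$ at $x$ and at its $2\Delta$ neighbors in $X$. If $g(x)>u(x)$, then $x$ sends flow to a successor, which forces $u(x)=\rho(x)+\frac12$. If $g(x)<u(x)$, then likewise $u(x)=\rho(x)-\frac12$. In these cases, and also when $g(x)=u(x)$, we have $u(x)=u_0(x)$. The exceptional probability is at most $8(2\Delta+1)\delta\le\exp(-\Delta^{1/7})$.

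Finally, suppose that $u(x)=u_0(x)$. If $|\varepsilon_x|>\frac12$, this value is a half-integer. Almost surely no finite set has such an average, so $P_x$ is infinite. Otherwise $u(x)=Av(\{x\})$, and $P_x$ is finite by the proof of Theorem 2.1. The first case has positive probability by (4.1), and hence occurs somewhere almost surely. ∎

## 5. Two Examples.

Take first $f=\rho$ and normal errors of variance $\sigma^2$. With $a=4\log(2\Delta+1)$, the number $q$ of Theorem 3.2 satisfies
$$q\le e^{-2a}Ee^{5a|\varepsilon|}\le2\exp(-2a+25a^2\sigma^2/2).$$
This is less than one when $\sigma^2\le1/(50\log(2\Delta+1))$. On the other hand, $\Pr(\varepsilon\ge1)\ge e^{-1/\sigma^2}/10$. So for large $\Delta$, condition (4.1) holds with $B=\Delta^{c_0}$ whenever
$$\frac2{c_0\log\Delta}\le\sigma^2\le\Delta^{c_0}.$$
In Cases I and II, infinite pools therefore first appear at a variance of order $1/\log\Delta$.

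Now take the ordinary grid with $d$ large, $f=\rho$, and errors uniform on $[-s,s]$. For $s=\frac12$ the data are isotonic. For $s=\frac12+3d^{-c_0}$, only adjacent points can be reversed, and no reversal exceeds $6d^{-c_0}$. A point is a violator, that is, has a smaller value than one of its immediate predecessors, with probability at most $6d^{-c_0}$.

Nevertheless (4.1) holds with $B=d^{c_0}$. Apart from a proportion $\exp(-d^{1/7})$ of the grid, every point whose value is changed by the regression belongs to an infinite pool. By Theorem 2.1, the number of mergers needed to form its pool tends to infinity with the design. In three variables, Theorem 3.1 rules this out for every $s$.
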